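# Minimizing Delivery Time with Leaf Travel for Unconstrained Multileaf Collimator Problems: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

In this article, we study the total time needed to deliver an intensity matrix on a multileaf collimator without interleaf constraints, when each setup time depends on the longest distance that a leaf must travel. Ahuja and Hamacher formulated the delivery time problem and solved the case in which setups are ignored. Consider an $m\times n$ matrix with largest entry $h$ and minimum beam-on time $z^*$. For every nondecreasing subadditive setup function, we give a polynomial algorithm that attains $z^*$ exactly and whose setup time is within a factor $O(\log^2 n\,\log z^*)$ of the least setup time of any plan. At minimum beam-on time, a factor of order $\log^2 n$ can be unavoidable, and unidirectional plans can lose a factor of order $n$. When setups consist of a fixed overhead and travel at constant speed, we approximate the delivery time within a factor $O(\log h)$. If the leaf speed is part of the input, no polynomial algorithm has a constant ratio unless P = NP, and none has ratio $O((\log h)^{1/200})$ unless the randomized exponential time hypothesis fails. Under that hypothesis, the best ratio for these setups therefore lies between two fixed powers of $\log h$.

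**Keywords:** multileaf collimators; leaf travel; setup times; approximation algorithms; hardness of approximation; radiation therapy

## 1. INTRODUCTION

In step-and-shoot radiation therapy, a nonuniform dose is delivered as a sequence of uniform exposures. Between two exposures the beam is switched off and the leaves of a *multileaf collimator* (MLC) move. The patient must lie still throughout, so the length of a treatment depends on the movements as well as on the exposures.

The dose is prescribed by a nonzero $m\times n$ matrix $\mathbf M$ of nonnegative integers, with largest entry $h$. The MLC has one pair of leaves for each row. Pair $i$ may stand at any positions $1\le l_i\le r_i\le n+1$, and it then exposes columns $l_i,\dots,r_i-1$. A *setting* $C$ lists the positions of all pairs, and $S(C)$ is the 0-1 *shape matrix* of the exposed entries. We work with settings because a shape matrix does not record where a closed pair ($l_i=r_i$) stands. A closed pair may stand anywhere, and no constraint links different pairs.

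A *plan* is a sequence of settings $C_1,\dots,C_K$ with real times $x_k>0$ such that $\sum_k x_kS(C_k)=\mathbf M$. The MLC starts in a given setting $C_0$ in which all pairs are closed. Because the leaves move simultaneously, the relevant distance between settings is

$$d(C,C')=\max_i\max\{|l_i-l_i'|,\ |r_i-r_i'|\}.$$

A move of length $d$ takes time $\varphi(d)$. We assume that $\varphi$ is nondecreasing and subadditive, with $\varphi(0)=0<\varphi(1)$. The main examples combine an overhead $\tau\ge0$ with a time $\lambda\ge 0$ per column:

$$\varphi(d)=\tau+\lambda d\qquad\text{or}\qquad\varphi(d)=\max\{\tau,\lambda d\}\qquad(d\ge1).\tag{1}$$

The *minimum delivery time problem* asks for a plan that will

$$\text{minimize}\quad\sum_{k=1}^K x_k+\sum_{k=1}^K\varphi\bigl(d(C_{k-1},C_k)\bigr).\tag{2}$$

The two sums are the *beam-on time* and the *setup time*. The *travel* of a plan is $\sum_k d(C_{k-1},C_k)$. We write $z^*$, $\Lambda^*$, and $T^*$ for the infima, over all plans, of beam-on time, setup time, and delivery time. Thus $T^*\ge z^*+\Lambda^*$.

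Ahuja and Hamacher [1] posed (2) with general setup times and solved the case without them. For a row $b$, put $b_0=b_{n+1}=0$ and call $b'_u=b_u-b_{u-1}$, $1\le u\le n+1$, its *differences*. Their network flow algorithm, which implements the sweep of Bortfeld et al. [7], shows that $z^*$ is the largest *positive variation* $\sum_u\max\{b'_u,0\}$ of a row. They close by asking for algorithms that also account for setups.

Guarantees have since been obtained for constant setup times, where the task is to use few shape matrices. That problem is strongly NP-hard [2] and APX-hard [3], even for one row. Luan et al. [18] approximate it within $1+\log h$, and Biedl et al. [6] improve the constant. For leaf travel, Siochi [22] gave a heuristic, Ehrgott et al. [12] order a fixed set of shape matrices by solving a traveling salesman problem, and Lust and Teghem [19] use local search. The last article also gives a small matrix for which beam-on time and travel cannot both be optimal. Unidirectional leaf motion is known to suffice for minimum beam-on time [16]. To our knowledge, no approximation guarantee and no superconstant hardness result has been published for leaf travel.

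We first show that minimum beam-on time is compatible with nearly minimum setup time. For every $\varphi$, Section 2 gives a plan with beam-on time exactly $z^*$ and setup time $O(\log^2 n\log z^*)\Lambda^*$, independently of the number of rows. For the functions (1), Section 3 gives beam-on time at most $(1+\varepsilon)z^*$ with setup time $O(1/\varepsilon+\log h)\Lambda^*$, and hence an $O(\log h)$-approximation of (2). Section 4 shows that a polylogarithmic loss is necessary at minimum beam-on time, and that unidirectional plans can be far worse. Sections 5 and 6 treat $\varphi(d)=\lambda d$ with $\lambda$ in the input. They exclude constant ratios unless P = NP, and the ratio $O((\log h)^{1/200})$ under the randomized exponential time hypothesis, even for matrices with $h\le n$.

Logarithms are binary, and inside $O(\cdot)$ we read $\log y$ as $\max\{1,\log y\}$. We let $\rho$ be the largest number of nonzero differences in a row, so $2\le\rho\le n+1$.

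## 2. SETUPS AT MINIMUM BEAM-ON TIME

The sweep moves each pair economically, but different pairs make their long moves at different moments, and each such move holds up the whole MLC. We will rearrange the sweeps so that all rows follow one timetable, which depends only on $z^*$ and $\rho$.

The following property is obtained by taking differences in $\sum_kx_kS(C_k)=\mathbf M$.

**Property 1.** *In every plan, $b'_u$ equals the beam-on time that the left leaf spends at $u$, minus the beam-on time that the right leaf spends at $u$.*

**Lemma 1.** *For each row we can compute a list $p_0,\dots,p_s$ of positions of its pair, with nonnegative integer times that sum to $z^*$ and deliver the row. Here $s<\rho$, the entry $p_0$ is the initial position, and $\sum_{a=1}^s\varphi(d(p_{a-1},p_a))\le3\Lambda^*$.*

**Proof.** The algorithm of [1] matches the positive differences to the negative differences from left to right. It delivers the row with fewer than $\rho$ positions $p_a=(u_a,v_a)$, where $u_a$ and $v_a$ are nondecreasing in $a$. The times are integers and sum to the positive variation. Assign the rest of $z^*$ to the closed position $p_0$.

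By Property 1, the left leaf visits every $u_a$ in every plan. Since $\varphi(|u-u'|)$ is a metric, the setup time of the plan is at least the cost of a minimum spanning tree on these points. Since $\varphi$ is nondecreasing, the sorted path is such a tree. Hence $\sum_a\varphi(u_{a+1}-u_a)\le\Lambda^*$, and the same holds for the $v_a$. Finally, every plan takes the left leaf to $u_1$ and the right leaf to $v_1$, so $\varphi(d(p_0,p_1))\le\Lambda^*$. ∎

Let $\Lambda\le3\Lambda^*$ be the largest of the sums in Lemma 1, and let $J=\lceil\log2\rho\rceil\ge2$. In each row, place entry $p_a$ at the point

$$\frac1{2\Lambda}\sum_{a'=1}^{a}\varphi(d(p_{a'-1},p_{a'}))+\frac a{2\rho}\ \in[0,1).$$

A *cell of level $j$* is an interval $[c2^{-j},(c+1)2^{-j})$ with $c$ an integer. The placement and the triangle inequality give the next property.

**Property 2.** *A cell of level $J$ contains at most one entry. A move between two entries in the same cell of level $j$ costs at most $2\Lambda2^{-j}$, and a move between any two entries costs at most $\Lambda$.*

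Fix $q=2^e$ and put $e'=\min\{e,J\}$. A *run of level $e'$* is a single entry used for time $q/2^{e'}$. For $j<e'$, a *run of level $j$* is the concatenation of two runs of level $j+1$ that lie in the same cell of level $j$. A run of level 0 is a *block of size $q$*. It consists of $2^{e'}$ exposures of equal length and has total time $q$.

**Lemma 2.** *Suppose that the unused times of a row are nonnegative integers with sum $R$. Then we can form more than $R/q-J$ blocks of size $q$ from them. If $q=1$, we can form $R$ blocks.*

**Proof.** Cut the time of each entry into pieces of length $q/2^{e'}$. If $e\le J$, these have length 1 and nothing is left over. Otherwise each of the at most $2^J$ entries leaves less than $q/2^J$.

For $j=e'-1,\dots,0$, pair up the runs of level $j+1$ within each cell of level $j$. Each of the $2^j$ cells leaves at most one run, of time $q/2^{j+1}$. The total time left over is therefore less than $q+Jq/2\le Jq$. ∎

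A similar level-by-level count underlies the tree coding of Barmpalias and Lewis-Pye [4]. Figure 1 applies the lemma with decreasing block sizes.

```
algorithm synchronize;
begin
    compute the list of Lemma 1 for every row;  R := z*;
    for e := ⌊log z*⌋ downto 0 do
    begin
        q := 2^e;
        if e = 0 then c := R else c := max{0, ⌊R/q⌋ − J + 1};
        remove c blocks of size q from every row, using Lemma 2;
        for a := 1 to c do
            deliver the a-th blocks of all rows simultaneously;
        R := R − cq;
    end;
end;
```

FIG. 1. The algorithm for attaining minimum beam-on time with small setup time.

At all times, the unused times of every row are integers with sum $R$. The last pass exhausts them, so the plan delivers $\mathbf M$ with beam-on time $z^*$. Each earlier pass ends with $R<Jq$. Every pass therefore starts with $R<2Jq$ and delivers fewer than $2J$ blocks per row.

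Consider $m$ blocks that are delivered simultaneously. Moving to their first setting costs at most $\Lambda$. For each $j<e'$, there are $2^j$ moves that join the two halves of a run of level $j$, and these occur at the same moments in all rows. By Property 2, each costs at most $2\Lambda2^{-j}$ for the whole MLC. The blocks thus cost at most $(2J+1)\Lambda$, and the total setup time is at most

$$2J(2J+1)(1+\log z^*)\,\Lambda.\tag{3}$$

A pass handles $O(J2^J)$ pieces in each row. We have proved the following theorem.

**Theorem 1.** *For every nondecreasing subadditive $\varphi$, we can compute a plan with integer times, beam-on time exactly $z^*$, and setup time $O(\log^2\rho\,\log z^*)\,\Lambda^*$. The computation takes $O(mn+m\rho\log\rho\log z^*)$ arithmetic operations. In particular, the delivery time is at most $z^*+O(\log^2 n\log z^*)(T^*-z^*)$.*

## 3. A LOGARITHMIC APPROXIMATION OF THE DELIVERY TIME

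If a little extra beam-on time is allowed, long moves can be broken into short ones. We combine a discrete form of the sliding window technique [23] with the binary expansion used by Luan et al. [18].

**Lemma 3.** *Let $w,\delta\ge1$ be integers. Let $A$ be a nonnegative integer matrix whose rows have positive variation at most the integer $V$, and whose nonzero differences lie within distance $w$ of the initial position of their pair. Then $A$ is the sum of the shape matrices of $V+\lceil2w/\delta\rceil+1$ settings. All of them are within distance $w$ of $C_0$, and consecutive ones are within distance $\delta$.*

**Proof.** Fix a row $b$ and consider the interval of positions within distance $w$ of its initial position. Choose at most $\lceil2w/\delta\rceil+1$ grid points in this interval, including both ends, with gaps at most $\delta$.

Form a left list with $\max\{b'_u,0\}$ copies of each $u$ and a right list with $\max\{-b'_u,0\}$ copies. Add the grid points to both lists, pad both to the stated length with the right end of the interval, and sort them. Their $k$th elements give the $k$th position of the pair.

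The number of left elements that are at most $u$ exceeds the number of such right elements by $b_u\ge0$. Hence the left leaf never passes the right leaf, and column $u$ is exposed exactly $b_u$ times. The grid points keep all steps at most $\delta$. ∎

Let $\varphi$ be as in (1). Let $w$ be the largest distance between a nonzero difference of $\mathbf M$ and the initial position of its pair. By Property 1, $\Lambda^*\ge\lambda w$. A row with $\rho$ nonzero differences needs at least $\rho/2$ distinct open positions, so $\Lambda^*\ge\tau\rho/2$. Also $\rho\le2w+1\le3w$. For $\delta=\lceil w/\rho\rceil$ we obtain

$$\rho\,\varphi(\delta)\le\rho\tau+\lambda(w+\rho)\le6\Lambda^*,\qquad\varphi(2w)\le3\Lambda^*.$$

Now let $A$ be a nonnegative integer matrix that has nonzero differences only where $\mathbf M$ does. Lemma 3 delivers $A$ with at most $V+2\rho+1$ settings. The setup time, including the move to the first setting, is $O(1+V/\rho)\Lambda^*$.

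Given $0<\varepsilon\le1$, let $q$ be the power of two, possibly fractional, with $\varepsilon z^*/(14\rho)<q\le\varepsilon z^*/(7\rho)$. Write

$$\mathbf M=q\lfloor\mathbf M/q\rfloor+\sum_{1\le2^j<q}2^jB_j,$$

where the $B_j$ are 0-1 matrices and the sum is empty if $q\le1$. All of these matrices have nonzero differences only where $\mathbf M$ does. The first has $V\le z^*/q+\rho=O(\rho/\varepsilon)$. Each $B_j$ has $V\le\rho$, and there are at most $\log h$ of them because $q\le z^*/\rho\le h$.

Deliver the matrices one after another, using time $q$ or $2^j$ for each setting. The beam-on time is at most $z^*+q(6\rho+2)\le(1+\varepsilon)z^*$. This proves the next theorem.

**Theorem 2.** *For the setup functions (1) and any $0<\varepsilon\le1$, we can compute a plan with beam-on time at most $(1+\varepsilon)z^*$ and setup time $O(1/\varepsilon+\log h)\Lambda^*$, using $O(mn(1/\varepsilon+\log h))$ arithmetic operations. With $\varepsilon=1$, its delivery time is $O(\log h)\,T^*$.*

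## 4. THE TRAVEL FORCED BY MINIMUM BEAM-ON TIME

In this section $\varphi(d)=d$, so setup time is travel. The sums in Lemma 1 are then at most $3n$. By (3), travel $O(n\log^2n\log z^*)$ always suffices at minimum beam-on time. We show that at most one factor $\log n$ can be removed.

Let $n=2^s+1$ and $E\ge s$. For each $1\le j\le s$ and $0\le e\le E-j$, create a nondecreasing row $(j,e)$ with last entry $2^E$. It has difference $2^e$ at each position $1+a2^{s-j}$, $0\le a<2^j$, and difference $2^E-2^{j+e}$ at position $n$. Then $z^*=2^E$. In a plan with this beam-on time, Property 1 forces each left leaf to spend exactly $b'_u$ at each $u\le n$, and no time elsewhere.

Fix $j$, and cut the plan into *stages* at the moves of length at least $2^{s-j}$. Let the stages have beam-on times $y_1,\dots,y_Q$. The left leaf of row $(j,e)$ cannot move within a stage. The stages with $y_a\le2^e$ therefore have total time at least $2^{j+e}$. Dividing by $2^e$ and summing over $e$ gives

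$$(E-j+1)2^j\le\sum_{a=1}^Q\ \sum_{e:\,2^e\ge y_a}\frac{y_a}{2^e}\le2Q.$$

So at least $(E-j+1)2^{j-1}-1$ moves have length at least $2^{s-j}$. The length $d$ of a move is at least the sum of $2^{s-j-1}$ over all $j$ with $2^{s-j}\le d$. The travel is thus at least

$$\sum_{j=1}^s\bigl((E-j+1)2^{s-2}-2^{s-j-1}\bigr)\ge2^s\Bigl(\frac{sE}8-\frac12\Bigr).$$

When $E=s$, Lemma 3 with $w=n$ and $\delta=1$ shows that $\Lambda^*\le4n$.

The plans of Section 2 reverse direction many times, and some reversal is necessary. Call a plan *unidirectional* if each leaf moves monotonically from $C_1$ to $C_K$, in a direction of its own choice. Take the rows $(i,\dots,i,n)$ for $1\le i<n$. Here $z^*=n$, and again $\Lambda^*\le4n$.

The left leaf of row $i$ must spend time at least $i$ at position 1 and at least $n-i$ at position $n$. Suppose that a unidirectional plan has beam-on time at most $n+t$. Then this leaf crosses between the two positions while the elapsed beam-on time lies in $[i,i+t]$ or in $[n-i,n-i+t]$, according to its direction. These intervals have at least $(n-1)/2$ distinct integer left ends. Hence at least $(n-1)/(2t+2)$ of them are pairwise disjoint, and each contains travel at least $n-1$. We summarize the two examples.

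**Theorem 3.** *Let $\varphi(d)=d$.*

1. *Whenever $z^*\ge n-1\ge32$ are powers of two, there is a matrix with $n$ columns and minimum beam-on time $z^*$ on which every plan with that beam-on time has travel $\Omega(n\log n\log z^*)$. For $z^*=n-1$, this is $\Omega(\log^2n)\,\Lambda^*$.*
2. *For every $n\ge2$, there is a matrix with $\Lambda^*\le4n$ on which every unidirectional plan with beam-on time at most $z^*+t$ has travel at least $(n-1)^2/(2t+2)$.*

## 5. ENCODING ANSWER SYSTEMS IN INTENSITY MATRICES

We turn to hardness. If $H$ is large, an isolated entry $H^s$ essentially requires a setting whose time is close to $H^s$. A row can therefore spell a word, and a plan resembles a common supersequence of the rows. Das and Sun [8] encode letters by magnitudes in a similar way for a scheduling problem. The hardness of shortest common supersequences [15] does not carry over directly, because leaves may reverse and pass over a row many times. Our analysis instead bounds what a plan can achieve in each stretch of travel, whatever its direction.

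An *answer system* has $k$ *provers* and a probability distribution on a finite set of *tests*. Each test $\omega$ has a set $I_\omega$ of $\kappa$ provers and a sequence $f_{\omega,1},\dots,f_{\omega,P}$ of *local answers*. A local answer assigns an answer to every prover in $I_\omega$. We require that, for a random $\omega$, a uniform element of $I_\omega$ equals any given prover with probability at most $2/k$. A *global answer* assigns an answer to all $k$ provers.

- The system is *complete* if there is a sequence of at most $55P$ global answers whose restrictions to $I_\omega$ contain $f_{\omega,1},\dots,f_{\omega,P}$ as a subsequence, for every $\omega$.
- The system is *$\mu$-sound*, where $0<\mu\le 1$, if the following holds for every global answer $F$. For a random $\omega$ and independent uniform $i,j\in I_\omega$, the probability that some $f_{\omega,p}$ agrees with $F$ at both $i$ and $j$ is at most $\mu$.

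A *name* is a pair $(i,f_{\omega,p}(i))$ that occurs in the system. Let $Y\ge2$ bound the number of names. A *code* assigns a word in $\{1,\dots,\sigma\}^\ell$ to each name.

Put $W=2k\ell$, fix $0<\alpha\le1$, and let $a=\lceil\alpha\ell\rceil$. A string $y\in\{0,\dots,\sigma\}^W$ *reads* a word $w$ if there are indices $t_1<\dots<t_a$ and distinct positions $p_1,\dots,p_a$ such that

$$y(t_j)=w(p_j)\ \text{ for all }j,\qquad\sum_{j<a}|p_{j+1}-p_j|\le W.$$

For $\theta\ge1$, the code is *$(\alpha,\theta)$-good* if every string reads the words of at most $\theta k$ names.

**Lemma 4.** *A code with $\ell=1$ and a different letter for each name is $(\alpha,2)$-good. A uniformly random code with $\sigma=\lceil500k^2/\alpha^2\rceil$ and $\ell=\lceil\alpha^{-1}\log Y\rceil$ is $(\alpha,\,4\alpha^{-1}\log(\sigma+1))$-good with probability at least $1-1/\sigma$.*

**Proof.** The first claim is immediate. For the second, fix a string. There are $\binom Wa$ choices of indices. The numbers $p_1,|p_2-p_1|,\dots,|p_a-p_{a-1}|$ are positive and sum to at most $2W$, so there are at most $2^a\binom{2W}a$ choices of positions. Since $W/a\le2k/\alpha$, the string reads a random word with probability at most

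$$\left(\frac{4\mathrm e^2W^2}{a^2\sigma}\right)^a\le4^{-a}.$$

Note that $Y\le2^a$, and let $u=\lceil2W\log(\sigma+1)/a\rceil$. The probability that some string reads the words of $u$ names is at most $(\sigma+1)^W(Y4^{-a})^u\le(\sigma+1)^{-W}$. Finally, $u-1\le4k\alpha^{-1}\log(\sigma+1)$. ∎

Given a system, a code, and an integer $g\ge1$, we build an instance of (2). Let $H=8gk$, $\lambda=H^\sigma$, and $\varphi(d)=\lambda d$. All pairs start closed at position 1. The matrix has one row for each test and $n=2WP$ columns.

Row $\omega$ consists of $P$ *groups*, and group $p$ begins in column $2W(p-1)+1$. It spells the words of the names $(i,f_{\omega,p}(i))$ for $i\in I_\omega$, in increasing order of $i$. A letter $s$ is written as the two entries $H^s,0$. All other entries are zero. We call the nonzero entries *spikes*. Each group has $\kappa\ell$ spikes and occupies at most $W$ columns.

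**Lemma 5.** *If the system is complete, then $T^*\le200\lambda PW$. If it is $\mu$-sound, the code is $(\alpha,\theta)$-good, and*

$$\alpha+3\theta^{1/2}\mu^{1/4}<\frac1{4g},\tag{4}$$

*then every plan has delivery time greater than $g\lambda PW$.*

**Proof.** Suppose that the system is complete. The plan has one phase for each global answer $F$ in the sequence. The phase runs through the words of $(1,F(1)),\dots,(k,F(k))$ and uses one setting of time $H^s$ for each letter $s$. If $(i,F(i))$ is not a name, any word may be used.

Row $\omega$ delivers group $p$ during the phase matched with $f_{\omega,p}$. At the start of that phase it moves to the first spike of the group. It opens on each spike at the corresponding letter, and otherwise waits closed at the next spike of the group, or at the last one when it has finished. The first move of a phase has length at most $2W+1$, and the other $k\ell-1$ moves have length at most 2. A phase thus has travel at most $3W$ and beam-on time at most $\lambda W/2$. The first claim follows.

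For the second claim, suppose that a plan has travel at most $gPW$. Merge equal consecutive settings, so that at most $gPW+1\le2gPW$ remain. Give a setting the letter $s\in\{1,\dots,\sigma\}$ if its time lies in $(H^{s-1},H^s]$, and the letter 0 if there is no such $s$. A spike $H^s$ is *served* by a setting with letter $s$ that exposes it.

A setting exposes at most one spike in each row, since spikes are separated by zeros. An unserved spike needs at least $H$ settings. Hence a row has at most $2gPW/H=P\ell/2$ unserved spikes, and at least $P\kappa\ell/2$ served ones.

Divide the plan into *windows* according to the integer part of the accumulated travel divided by $W$. There are at most $2gP$ windows. A window has at most $W$ settings, and each leaf travels less than $W$ within it. In particular, it serves spikes from at most one group of each row.

Fix a window and pad its letters with zeros to a string of length $W$. Let $\mathcal N$ be the set of names whose words this string reads, so $|\mathcal N|\le\theta k$. If the window serves at least $\alpha\ell$ spikes of one word in a row, then the motion of the left leaf shows that the string reads that word. The window therefore serves at most $\kappa\ell(\alpha+\psi(\omega))$ spikes of row $\omega$, where

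$$\psi(\omega)=\max_p\ \frac1\kappa\,\bigl|\{i\in I_\omega:(i,f_{\omega,p}(i))\in\mathcal N\}\bigr|.$$

To bound $\psi$, let $\chi=\theta^{1/2}\mu^{-1/4}\ge1$, and call a prover *crowded* if it has more than $\chi$ names in $\mathcal N$. The expected fraction of crowded provers in $I_\omega$ is at most $2\theta/\chi$. Define $\psi'$ like $\psi$, but count only uncrowded provers.

Form a global answer by choosing for each uncrowded prover, independently and uniformly, one of its names in $\mathcal N$, if it has any. For a given $\omega$, the maximizing local answer agrees with it at random $i,j\in I_\omega$ with probability at least $\psi'(\omega)^2/\chi^2$. Soundness gives $\mathbb E[\psi'^2]\le\mu\chi^2$. Consequently

$$\mathbb E[\psi]\le2\theta/\chi+\chi\mu^{1/2}=3\theta^{1/2}\mu^{1/4}.$$

Summing over windows and averaging over rows, we get $P\kappa\ell/2\le2gP\kappa\ell(\alpha+3\theta^{1/2}\mu^{1/4})$. This contradicts (4). ∎

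## 6. THE HARDNESS OF APPROXIMATION

It remains to construct answer systems. We start from the quasi-linear PCP theorem [5, 9], in the form stated in [10, Theorem 6]. In polynomial time, it maps a 3-CNF formula with $\nu$ clauses to one with $\nu\log^{O(1)}\nu$ clauses, in which each variable occurs a bounded number of times. Satisfiable formulas stay satisfiable. Otherwise, every assignment violates a constant fraction of the new clauses.

Apply the textbook reduction to 3-coloring, but give each variable and each clause its own palette triangle. Tie the palette of each clause to those of its variables by constant-size equality gadgets. If each variable is read against its own palette, then every violated clause has a monochromatic edge in its own gadgets or in those of its variables. Taking disjoint copies if necessary, we obtain a quasi-linear version of a result of Petrank [20].

**Property 3.** *For some constant $\gamma>0$, a 3-CNF formula with $\nu$ clauses can be mapped in polynomial time to a graph $G$ of bounded degree with $N$ edges, where $\nu\le N\le\nu\log^{O(1)}\nu$. If the formula is satisfiable, $G$ is 3-colorable. Otherwise every 3-coloring has at least $\gamma N$ monochromatic edges.*

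The local answers must be written down without knowing a coloring. As in zero-knowledge proofs, we hide the coloring by permutations. The next lemma lists these permutations in an order that all tests can follow.

Identify the colors with $\mathbb Z_3$. A *seed* is a pair $\xi=(\xi_2,\xi_3)\in\mathbb F_2^D\times\mathbb F_3^D$. Given vectors $\mathbf u_p\in\mathbb F_2^D$ and $\mathbf v_p\in\mathbb F_3^D$ for each $p$ in a finite set $U$, a seed defines permutations

$$\pi_p(\xi):\ z\mapsto(-1)^{\langle\mathbf u_p,\xi_2\rangle}z+\langle\mathbf v_p,\xi_3\rangle.$$

**Lemma 6.** *There are sequences of seeds $\Xi$ and $\Xi'$, depending only on $D$, of lengths $P=D^{2D}$ and at most $55P$, with the following property. Suppose that the $\mathbf u_p$ are linearly independent, and so are the $\mathbf v_p$. Then for all permutations $\pi^*_p$ of $\mathbb Z_3$, the sequence of tuples $(\pi_p(\xi))_{p\in U}$, $\xi\in\Xi$, is a subsequence of the sequence $(\pi_p(\xi)\pi^*_p)_{p\in U}$, $\xi\in\Xi'$.*

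**Proof.** List $\{0,\dots,B-1\}^{2D}$ lexicographically. Reduce the first $D$ coordinates modulo 2 and the last $D$ modulo 3. Take $B=D$ for $\Xi$ and $B=D+2$ for $\Xi'$. The ratio of the lengths is at most $\mathrm e^4<55$.

Write $\pi_p^*(z)=(-1)^{s_p}z+w_p$. By independence, we can choose $\delta$ and, for each $\xi_2$, a vector $\delta'(\xi_2)$ such that for all $p$,

$$\langle\mathbf u_p,\delta\rangle=s_p,\qquad\langle\mathbf v_p,\delta'(\xi_2)\rangle=-(-1)^{\langle\mathbf u_p,\xi_2+\delta\rangle}w_p.$$

Then $\pi_p(\xi_2+\delta,\ \xi_3+\delta'(\xi_2))\,\pi_p^*=\pi_p(\xi_2,\xi_3)$. Represent $\delta$ and $\delta'$ by integers in $\{0,1,2\}$. Adding them maps the first list into the second and preserves lexicographic order. ∎

Our first system is a variant of the multiprover system of Feige et al. [13].

**Lemma 7.** *For every fixed $\mu>0$, we can construct from $G$ in polynomial time a system that is complete if the formula is satisfiable and $\mu$-sound otherwise.*

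**Proof.** A *dart* is a pair $(u,e)$ in which $u$ is an end of the edge $e$. Consider the following game on a uniformly random dart. One player sees $e$ and colors its ends differently. The other sees $u$ and colors it. They win if they agree on $u$. If the formula is unsatisfiable, they win with probability at most $1-\gamma/2$. By the parallel repetition theorem [21], they then win $r$ simultaneous independent copies with probability at most $\beta^r$, for a constant $\beta<1$.

A prover is a pair $(A,q)$, where $A\subseteq\{1,\dots,r\}$ and $q$ is an $r$-tuple of darts. A test chooses, independently for each $j$, a uniform dart $(u_j,e_j)$, a uniform dart $q^0_j$ with edge $e_j$, and a uniform dart $q^1_j$ with vertex $u_j$. Its provers are the $2^r$ pairs $(A,q_A)$, where $q_A$ uses $q_j^0$ for $j\in A$ and $q^1_j$ otherwise. Each $q_A$ is uniformly distributed.

Fix a proper coloring of each $e_j$. Apply Lemma 6 with $D=r$, $U=\{1,\dots,r\}$, and unit vectors. The local answer for $\xi\in\Xi$ permutes the $j$th coloring by $\pi_j(\xi)$. Prover $(A,q_A)$ reports the colors of $e_j$ for $j\in A$ and the color of $u_j$ for $j\notin A$.

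If $G$ has a proper coloring $c$, the global answer for $\xi\in\Xi'$ reports in the same way, using $\pi_j(\xi)\circ c$ in coordinate $j$. Let $\pi^*_j$ carry the fixed coloring of $e_j$ to the one given by $c$. Lemma 6 then shows completeness.

For soundness, fix a global answer and two sets $A,B$. The answers of $(A,q_A)$ and $(B,q_B)$ give a strategy for the copies of the game indexed by $A\setminus B$. The players sample $q_j^0$ and $q^1_j$ privately in those coordinates, and sample the other coordinates with shared randomness. They win whenever one local answer agrees with both provers. This has probability at most $\beta^{|A\setminus B|}$, whose average over $A$ and $B$ is $((3+\beta)/4)^r$. Choose a constant $r$ that makes this at most $\mu$. ∎

To obtain a power of $\log h$, the number of provers must be polynomial in $1/\mu$. Following Dinur and Manurangsi [10], we let each prover answer for a large random part of the instance. A test then sees a great deal, so we first spread the coloring over a randomized tableau, in the spirit of Kilian [17] and Dwork et al. [11].

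Subdivide each edge of $G$ into a path of 101 edges, and call the 51st its *middle edge*. The *owner* of a vertex of the subdivided graph is the nearest vertex of $G$. The *tableau* is the Cartesian product of the subdivided graph with a path on the *levels* $0,\dots,101$. It has $N'=101^2N$ *squares*, each the product of two edges. The *middle layer* lies between levels 50 and 51. A square of the middle layer over a middle edge is *central*.

A *labeling* assigns a permutation $a(p,p')$ of $\mathbb Z_3$ to each ordered pair of adjacent nodes, with $a(p',p)=a(p,p')^{-1}$. Edges within level 0 or level 101 must receive the identity. A central square is *satisfied* if the product around it is a 3-cycle. Any other square is satisfied if the product around it is the identity.

Let $\pi=(\pi_p)$ be a family of permutations indexed by the nodes, equal to the identity on levels 0 and 101. It acts on labelings by $(\pi\cdot a)(p,p')=\pi_p\,a(p,p')\,\pi_{p'}^{-1}$. This action preserves the satisfied squares.

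Let $\zeta$ be the rotation $z\mapsto z+1$. A proper coloring $c$ of $G$ defines a labeling $a^c$. It puts $\zeta^{c(u)}$ on each upward edge of the middle layer whose owner is $u$, and the identity on all edges that do not cross this layer. Finally, call a set of squares *safe* if each of its components has fewer than 50 squares, where squares are adjacent if they share a node.

**Lemma 8.** *If the formula is unsatisfiable, every labeling violates at least $\gamma N$ squares. For every safe set $X$, we can compute a labeling $a^X$ of the edges of $X$ that satisfies all its squares. For every proper coloring $c$, the restriction of $a^c$ to $X$ equals $\pi^*\cdot a^X$ for some $\pi^*$.*

**Proof.** Let $\Pi_u$ be the product of the labels along the vertical line over a vertex $u$ of $G$. Suppose that all squares over the edge $uv$ are satisfied. The product around their outer boundary is $\Pi_u\Pi_v^{-1}$. Shrinking this boundary across noncentral squares shows that the product is conjugate to a 3-cycle. Hence $\Pi_u(0)\ne\Pi_v(0)$. Applying Property 3 to the coloring $u\mapsto\Pi_u(0)$ proves the first claim.

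Treat the components of $X$ separately. If a component has no square in the middle layer, use the identity for both $a^X$ and $\pi^*$. Any other component avoids levels 0 and 101, and has either one owner or two adjacent owners.

With one owner $u$, let $a^X$ be the identity. Let $\pi^*$ be $\zeta^{c(u)}$ on levels up to 50 and the identity above.

With two owners $u,v$, let $a^X$ be $\zeta$ on the upward edges of the middle layer owned by $v$, and the identity on the remaining edges. This satisfies all squares of the component. As $c(u)\ne c(v)$, some permutation $\eta$ has $\eta\zeta\eta^{-1}=\zeta^{c(v)-c(u)}$. Let $\pi^*$ be $\eta$ on levels up to 50 and $\zeta^{-c(u)}\eta$ above. The two kinds of upward edges in the middle layer then receive $\zeta^{c(u)}$ and $\zeta^{c(v)}$, as required. ∎

**Lemma 9.** *Let $L=\lfloor\nu^{1/40}\rfloor$. A randomized algorithm running in time $2^{o(\nu)}$ constructs, with probability $1-o(1)$, a system with $k=L^{10}$ and $P\ge2^{L^{39}}$ that is complete if the formula is satisfiable and $O(1/L)$-sound otherwise.*

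**Proof.** We have $L^{40}\le N'\le L^{40+o(1)}$. Prover $i$ receives a set $Q_i$ that contains each square independently with probability $L^{-2}$. Put $D=\lceil9N'/L\rceil$, and choose independent uniform vectors $\mathbf u_p,\mathbf v_p$ for all nodes on levels $1,\dots,100$.

For a set $I$ of $\kappa=L$ provers, let $X_I=\bigcup_{i\in I}Q_i$. Call $I$ *admissible* if $X_I$ is safe and the vectors of its nodes satisfy the independence hypotheses of Lemma 6.

Fix $I$. Each square lies in $X_I$ independently with probability at most $1/L$. The tableau has bounded degree, so there are $O(N')$ connected sets of 50 squares. Thus $X_I$ is unsafe with probability $O(N'L^{-50})=o(1)$. With probability $1-o(1)$, it has at most $8N'/L$ nodes and their vectors are independent. By Markov's inequality, with probability $1-o(1)$ at least half of all sets $I$ are admissible.

The tests are the admissible sets, with the uniform distribution. For $\xi\in\Xi$, the local answer gives prover $i\in I$ the restriction of $\pi(\xi)\cdot a^{X_I}$ to $Q_i$. There are at most $k^L$ tests, and $P=D^{2D}=2^{L^{39+o(1)}}$. The construction therefore takes time $2^{o(\nu)}$. If $c$ is a proper coloring, Lemmas 6 and 8 show that the restrictions of $\pi(\xi)\cdot a^c$, for $\xi\in\Xi'$, make the system complete.

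For soundness we adapt the agreement argument of [10]. With probability $1-o(1)$, the following holds.

($*$) *For every set $I$ of at least $L^4$ provers, all but at most $N'/L^6$ squares lie in at least $|I|/(2L^2)$ of the sets $Q_i$, $i\in I$.*

Indeed, for a fixed $I$ the squares fail independently, each with probability at most $\exp(-L^2/8)$. By Hoeffding's inequality, the statement fails for $I$ with probability at most $\exp(-L^{28}/2)$. There are only $2^{L^{10}}$ sets $I$.

Suppose that the formula is unsatisfiable, and fix a global answer $F$. Call $i$ and $j$ *consistent* if $F(i)$ and $F(j)$ are labelings that satisfy all squares of $Q_i$ and $Q_j$, respectively, and agree on common edges. Let $\Gamma(j)$ be the set of provers consistent with $j$. Let $Z(i,i')$ be the set of edges that $F(i)$ and $F(i')$ label differently. Call the pair $(i,i')$ *far* if $|Z(i,i')|>4N'/L^6$.

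Suppose that $I=\Gamma(j)$ has at least $L^4$ elements. Label each edge by a plurality vote of the provers in $I$ that label it, using the identity if there are none. By Lemma 8 and ($*$), there are $\Omega(N')$ violated squares that each lie in at least $|I|/(2L^2)$ of the sets $Q_i$, $i\in I$.

Each such square has an edge on which at least $|I|/(8L^2)$ provers dissent from the vote. Each dissenter differs there from at least half of the voters, hence from at least $|I|/(4L^2)$ provers. An edge lies in a bounded number of squares, so

$$\sum_{i,i'\in I}|Z(i,i')|=\Omega\bigl(|I|^2N'/L^4\bigr).$$

For large $L$, the pairs that are not far contribute at most half of this sum. Since $|Z(i,i')|\le4N'$, the set $\Gamma(j)$ contains $\Omega(|\Gamma(j)|^2/L^4)$ far pairs.

On the other hand, if $j$ is consistent with both $i$ and $i'$, then $Q_j$ has no edge in $Z(i,i')$. By ($*$), any $L^4$ of the sets $Q_j$ cover all but at most $4N'/L^6$ edges. A far pair therefore lies in fewer than $L^4$ of the sets $\Gamma(j)$. Counting both ways gives

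$$\sum_{j:\,|\Gamma(j)|\ge L^4}|\Gamma(j)|^2=O(L^8k^2).$$

By the Cauchy–Schwarz inequality, $\sum_j|\Gamma(j)|=O(L^4k^{3/2})=O(k^2/L)$.

If a local answer agrees with $F$ at $i$ and $j$, then $i$ and $j$ are consistent. In a random test, $i=j$ has probability $1/L$. Restricting to admissible sets at most doubles the probability of any pair of distinct provers. The system is therefore $O(1/L)$-sound. ∎

We now combine the lemmas. For any fixed $g$, take $\alpha=1/(8g)$, the first code of Lemma 4, and the system of Lemma 7 with $\mu$ small enough for (4). All numbers in the resulting instance have polynomially many bits. Lemma 5 gives a gap of $g/200$.

Next take the system of Lemma 9 and the random code, with $\alpha=L^{-1/8}$ and $g=\lfloor L^{1/8}/8\rfloor$. Then $\theta=O(L^{1/8}\log L)$, so $\theta^{1/2}\mu^{1/4}=o(\alpha)$ and (4) holds for large $L$. The instance has size $2^{o(\nu)}$. Moreover, $\sigma=O(L^{20.25})$, which gives

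$$h\le\lambda\le2^{L^{21}}\le P\le n.$$

A ratio of $O((\log h)^{1/200})=O(L^{0.105})$ is $o(g)$. A polynomial algorithm with that ratio would thus decide satisfiability, with bounded error, in time $2^{o(\nu)}$. The *randomized exponential time hypothesis* (see [14]) states that this is impossible for 3-CNF formulas with $\nu$ clauses. This completes the proof of our last theorem.

**Theorem 4.** *Consider problem (2) with $\varphi(d)=\lambda d$, where $\lambda$ is part of the input.*

1. *With numbers encoded in binary, it is NP-hard to approximate $T^*$ within any constant factor.*
2. *Under the randomized exponential time hypothesis, no polynomial algorithm approximates $T^*$ within a factor $O((\log h)^{1/200})$, even on instances with $h\le\lambda\le n$.*

An overhead $\tau\le\lambda$ changes each setup time by a factor of at most 2, so both statements also hold in its presence.

## 7. CONCLUSIONS

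We have shown that the minimum beam-on time of Ahuja and Hamacher can be kept while the setup time is brought within a polylogarithmic factor of its own optimum. The rows can still be treated independently, provided that they follow a common timetable and their leaves may reverse. For the setup functions (1), and under the randomized exponential time hypothesis, the best polynomial-time ratio for the delivery time lies between two fixed powers of $\log h$.

Two gaps remain. The worst-case travel at minimum beam-on time is determined only up to a factor $\log n$, for $z^*\ge n$. The exponent of $\log h$ lies between $1/200$ and 1, and we have not tried to optimize the lower value. Our guarantees are asymptotic, and we have not tested the algorithms on clinical matrices. It would also be useful to know whether Theorem 1 extends to collimators with interleaf motion constraints, where the rows can no longer be rearranged separately.
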